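\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ip}[2]{\left\langle #1,\,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title{A One-Recursion Proof of the Mistake Bound for the Stale and Noisy Distributed Perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the mistake bound of Jain, Raj, Prakash, and Varma for a client-server perceptron with stale updates, partial participation, and noisy links. The original proof derives separate recursions for progress and norm, builds a Lyapunov potential over a window of past iterates for each, and compares the two through an auxiliary vector. We follow only the squared distance to a fixed multiple of the separator. A mistake lowers it by at least a fixed amount, noise raises its mean by at most the noise energy, and convexity handles the averaging. Summing the resulting recursion over rounds gives the theorem with its original hypotheses and constants. Without noise, the argument holds on every sample path, which also yields their stabilization bound.
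\end{abstract}

\section{Introduction}

On data of radius $R$ and margin $\gamma$, the perceptron errs at most $R^2/\gamma^2$ times \cite{novikoff1962}. McDonald, Hall, and Mann showed that the same bound holds for a weighted mistake count under iterative parameter mixing (IPM), in which a server repeatedly averages locally trained models \cite{mcdonald2010}. Jain, Raj, Prakash, and Varma \cite{jain2026} extended it to late, missing, and noisy updates. For a server that gives a fixed weight $\alpha_s$ to models of age $s$, they bound the weighted number $K_A$ of mistakes in $A$ rounds by
\[
\E[K_A]\le \frac{SR^2}{\gamma^2}+\frac{\sqrt{SAV}}{\gamma},
\]
where $S=1+\sum_s s\alpha_s$ and $V$ bounds the noise energy per round. Their proof, the only earlier one known to us, plays progress along the separator against growth of the norm. Under staleness, each of these has to be tracked over a weighted window of past iterates. We show that this bookkeeping can be dropped.

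Our tools are classical. The squared distance to a scaled separator gives the textbook proof of perceptron convergence in \cite[Sec.~5.5.2]{duda2001}, and the idea goes back to the relaxation method for linear inequalities \cite{agmon1954,motzkin1954}. Tuning a scale that appears only in the analysis is familiar from online-learning treatments of the perceptron \cite{orabona2019}. Those arguments concern a single sequential learner. Recursions that bound a squared distance by an average of earlier ones occur for mean-value fixed-point iterations \cite[Thm.~3.1]{combettes2017}, where the goal is asymptotic convergence. Working directly with delayed scalar recursions is also standard in asynchronous optimization \cite{feyz2023}. What we add is the observation that these ideas together give the bound of \cite{jain2026} in a few lines. The proof relies on no cited result.

\textbf{Contributions.}
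\begin{itemize}
\item We prove \cite[Thm.~1]{jain2026} in full from one recursion for a nonnegative sequence. There are no tail-sum weights, windowed potentials, auxiliary vector, or Cauchy--Schwarz step, and no quadratic inequality is solved.
\item We obtain the factor $S$ by counting: it is the total weight with which the initial model is used over all rounds.
\end{itemize}

\section{System Model and Staleness-Profile Aggregation}

We recall the model of \cite{jain2026}. Each client $i\in\{1,\ldots,m\}$ stores finitely many examples $(x,y)\in\R^D\times\{-1,+1\}$. We write $T_i$ for its data and $T$ for the data of all clients.

\begin{definition}[Margin and radius]
\label{def:margin}
The data have margin $\gamma>0$ and radius $R>0$ if some unit vector $w^\star$ satisfies
\begin{equation}
y\ip{w^\star}{x}\ge\gamma,\quad \norm{x}\le R\quad\text{for all }(x,y)\in T.
\label{eq:margin}
\end{equation}
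\end{definition}

\subsection{Stale updates and the enforced profile}

The server model in round $t$ is $w_t$, with $w_t=0$ for $t\le0$. In round $t\ge0$, updates arrive from an arbitrary set $\cA_t$ of clients, which may depend on the past.

\paragraph{Staleness}
The update of $i\in\cA_t$ has an age $s_{i,t}\in\{0,\ldots,\tau\}$. It is the sum of a downlink lag of at most $\tau_{\mathrm{dl}}$ and a turnaround lag of at most $\tau_{\mathrm{ul}}$, and $\tau=\tau_{\mathrm{dl}}+\tau_{\mathrm{ul}}$.

\paragraph{Local training}
The client starts from $w_{t-s_{i,t}}+\delta_{i,t}$, where $\delta_{i,t}$ is downlink noise. It makes one or more passes over $T_i$ in any order, replacing its current vector $w$ by $w+yx$ whenever $y\ip{w}{x}\le0$. It ends at $w_{i,t}$ after $k_{i,t}$ such mistakes. The server receives $w_{i,t}+\xi_{i,t}$, where $\xi_{i,t}$ is uplink noise.

\paragraph{Aggregation with padding}
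A profile $\alpha_0,\ldots,\alpha_\tau\ge0$ with sum $1$ is fixed in advance. Each nonempty bucket $\cB_{s,t}=\{i\in\cA_t:s_{i,t}=s\}$ splits the mass $\alpha_s$ into weights $\mu_{i,t}\ge0$, which are determined by the buckets of round $t$. The mass of an empty bucket goes to the stored model $w_{t-s}$. As in \cite{jain2026}, we regard this model as a virtual participant $i$, with
\[
s_{i,t}=s,\quad \mu_{i,t}=\alpha_s,\quad w_{i,t}=w_{t-s},
\]
and with $k_{i,t}=0$ and $\delta_{i,t}=\xi_{i,t}=0$. If $\cI_t$ denotes the set of real and virtual participants, the server rule becomes
\begin{gather}
w_{t+1}=\sum_{i\in\cI_t}\mu_{i,t}\,(w_{i,t}+\xi_{i,t}),\label{eq:update}\\
\sum_{i\in\cI_t:\,s_{i,t}=s}\mu_{i,t}=\alpha_s\qquad(0\le s\le\tau).\label{eq:profile}
\end{gather}

\subsection{Noise model}

Let $H_t$ be the history at the start of round $t$, and let $\cF_t$ consist of $H_t$, the set $\cA_t$, and the ages $s_{i,t}$. Thus $\cF_t$ determines $w_0,\ldots,w_t$, the set $\cI_t$, and the weights $\mu_{i,t}$.

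\begin{definition}[Centered noise of bounded energy]
\label{def:noise}
The links have noise energy $V=\sigma_{\mathrm{dl}}^2+\sigma_{\mathrm{ul}}^2$ if, for all $t\ge0$ and $i\in\cA_t$,
\begin{align*}
\E[\delta_{i,t}\mid\cF_t]&=0, &
\E[\norm{\delta_{i,t}}^2\mid\cF_t]&\le\sigma_{\mathrm{dl}}^2,\\
\E[\xi_{i,t}\mid\cF_t,w_{i,t}]&=0, &
\E[\norm{\xi_{i,t}}^2\mid\cF_t,w_{i,t}]&\le\sigma_{\mathrm{ul}}^2.
\end{align*}
\end{definition}

Virtual participants meet these conditions trivially.

\section{Expected Weighted Mistake Bound}

\subsection{Performance metric}

Each mistake counts with the weight of the client that made it. The totals for round $t$ and for the first $A$ rounds are
\[
\kappa_t:=\sum_{i\in\cI_t}\mu_{i,t}k_{i,t},\qquad K_A:=\sum_{t=0}^{A-1}\kappa_t .
\]

\subsection{Main theorem}

\begin{theorem}[{\cite[Thm.~1]{jain2026}}]
\label{thm:main}
Let the data and links satisfy Definitions~\ref{def:margin} and~\ref{def:noise}, let the server follow \eqref{eq:update}--\eqref{eq:profile}, and put $S:=1+\sum_{s=0}^{\tau}s\alpha_s$. For each $A\ge1$,
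\begin{equation}
\E[K_A]\le\frac{SR^2}{\gamma^2}+\frac{\sqrt{SAV}}{\gamma}.
\label{eq:bound}
\end{equation}
\end{theorem}

\begin{remark}[Special cases]
For $V=0$ the bound is $SR^2/\gamma^2$ at every horizon. Taking also $\tau=0$ gives the bound $R^2/\gamma^2$ of \cite{novikoff1962,mcdonald2010}.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}

Fix $A$, and define
\begin{gather*}
\lambda:=\frac{R^2}{\gamma}+\sqrt{\frac{AV}{S}},\qquad c:=2\lambda\gamma-R^2>0,\\
f(w):=\norm{w-\lambda w^\star}^2 .
\end{gather*}
The claim \eqref{eq:bound} reads $\E[K_A]\le S\lambda/\gamma$. Since $f$ and the mistake counts are nonnegative, their expectations are defined in $[0,\infty]$.

\subsection{Single-client inequality}

\begin{lemma}[One round trip]
\label{lem:single}
For $t\ge0$ and $i\in\cI_t$,
\[
\E[f(w_{i,t}+\xi_{i,t})+c\,k_{i,t}\mid\cF_t]\le f(w_{t-s_{i,t}})+V.
\]
\end{lemma}

\begin{proof}
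At a mistake $y\ip{w}{x}\le0$, so \eqref{eq:margin} gives
\begin{align*}
f(w+yx)-f(w)&=2y\ip{w}{x}-2\lambda y\ip{w^\star}{x}+\norm{x}^2\\
&\le -c .
\end{align*}
Adding over the participant's mistakes,
\begin{equation}
f(w_{i,t})+c\,k_{i,t}\le f(w_{t-s_{i,t}}+\delta_{i,t}).
\label{eq:local}
\end{equation}
In the expansion $f(v+\eta)=f(v)+2\ip{v-\lambda w^\star}{\eta}+\norm{\eta}^2$, the middle term has conditional mean zero when $v$ is known and $\eta$ is centered. Apply this to $\xi_{i,t}$ given $(\cF_t,w_{i,t})$, then use \eqref{eq:local}, then apply it to $\delta_{i,t}$ given $\cF_t$:
\begin{align*}
&\E[f(w_{i,t}+\xi_{i,t})+c\,k_{i,t}\mid\cF_t]\\
&\qquad\le \E[f(w_{i,t})+c\,k_{i,t}\mid\cF_t]+\sigma_{\mathrm{ul}}^2\\
&\qquad\le \E[f(w_{t-s_{i,t}}+\delta_{i,t})\mid\cF_t]+\sigma_{\mathrm{ul}}^2\\
&\qquad\le f(w_{t-s_{i,t}})+V.\qedhere
\end{align*}
\end{proof}

\subsection{Global recursion in expectation}

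Let $d_t:=\E[f(w_t)]\ge0$, so that $d_t=\lambda^2$ for $t\le0$. By \eqref{eq:update} and the convexity of $f$,
\[
f(w_{t+1})+c\,\kappa_t\le\sum_{i\in\cI_t}\mu_{i,t}\bigl(f(w_{i,t}+\xi_{i,t})+c\,k_{i,t}\bigr).
\]
Given $\cF_t$ the weights are fixed, so Lemma~\ref{lem:single} applies term by term. Grouping the terms by age with \eqref{eq:profile} and taking expectations, we get
\begin{equation}
d_{t+1}+c\,\E[\kappa_t]\le\sum_{s=0}^{\tau}\alpha_s d_{t-s}+V .
\label{eq:rec}
\end{equation}
In particular, every $d_t$ is finite, by induction.

\subsection{Summation and conclusion}
\label{sec:sum}

Put $M:=d_1+\cdots+d_A$. In $\sum_{t=0}^{A-1}d_{t-s}$, at most $s+1$ terms have a nonpositive index, and these equal $\lambda^2$. The others are distinct terms of $M$. Summing \eqref{eq:rec} over $0\le t<A$ therefore gives
\[
M+c\,\E[K_A]\le\sum_{s=0}^{\tau}\alpha_s\bigl((s+1)\lambda^2+M\bigr)+AV .
\]
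The term $M$ cancels, leaving
\begin{equation}
c\,\E[K_A]\le S\lambda^2+AV .
\label{eq:budget}
\end{equation}
Finally, $AV=S(\lambda-R^2/\gamma)^2\le S\lambda(\lambda-R^2/\gamma)$, so the right side is at most $S\lambda(2\lambda-R^2/\gamma)=c\,S\lambda/\gamma$. Dividing by $c$ proves the theorem.\qed

\section{Stabilization in the Noiseless Case}

Suppose that $\delta_{i,t}=\xi_{i,t}=0$ throughout, and take $V=0$. Then \eqref{eq:local}, convexity, and \eqref{eq:profile} give \eqref{eq:rec} with all expectations removed. No conditioning is involved, so the weights within a bucket may depend on anything, including the mistake counts. Section~\ref{sec:sum} now gives, on every sample path,
\begin{equation}
\sum_{t\ge0}\kappa_t\le SR^2/\gamma^2 ,
\label{eq:path}
\end{equation}
as in \cite[Remarks 1 and 2]{jain2026}. The second theorem of that paper follows from \eqref{eq:path}. The deduction is theirs, and we include it for completeness.

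Call $w$ \emph{correct} if $y\ip{w}{x}>0$ on all of $T$. Let $T_{\mathrm{hit}}$ be the first round with a correct server model, and $T_{\mathrm{stab}}$ the first round from which all server models are correct.

\begin{theorem}[{\cite[Thm.~2]{jain2026}}]
Let the links be noiseless and $\alpha_0>0$. Suppose that $\mathbb{P}(i\in\cB_{0,t}\mid H_t)\ge p_{\min}>0$ for every client $i$ and round $t$, and that $\sum_{i\in\cB_{0,t}}\mu_{i,t}k_{i,t}\ge\alpha_0$ whenever a client in $\cB_{0,t}$ errs. With $B:=SR^2/(\alpha_0p_{\min}\gamma^2)$,
\[
\E[T_{\mathrm{hit}}]\le B,\qquad \E[T_{\mathrm{stab}}]\le(\tau+1)B .
\]
\end{theorem}

\begin{proof}
Let $N$ count the rounds $t\ge0$ with $w_t$ incorrect. In such a round, some client holds an example that $w_t$ gets wrong. With conditional probability at least $p_{\min}$ this client lies in $\cB_{0,t}$, and it then errs during its first pass. So $\E[\kappa_t\mid H_t]\ge\alpha_0p_{\min}$ in these rounds, and \eqref{eq:path} gives $\E[N]\le B$. Clearly $T_{\mathrm{hit}}\le N$.

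If $w_{t-\tau},\ldots,w_t$ are all correct, no participant errs in round $t$, and $w_{t+1}$ is a convex combination of correct models. Hence it is correct, and so are all later models. As $w_r=w_0$ for $r<0$, every round $t<T_{\mathrm{stab}}$ thus lies in $\{r,\ldots,r+\tau\}$ for some $r\ge0$ with $w_r$ incorrect. This gives $T_{\mathrm{stab}}\le(\tau+1)N$.
\end{proof}

\section{Discussion}

The cancellation of $M$ explains the factor $S$. A model $w_r$ with $r\ge1$ is used in round $r+s$ with weight $\alpha_s$. Its total weight is one, however late it is used. The initial model is the only exception: it fills the slot of age $s$ in all of the rounds $0,\ldots,s$, for a total weight of $\sum_s(s+1)\alpha_s=S$. Staleness therefore multiplies the initial squared distance $\lambda^2$ by $S$ and changes nothing else in \eqref{eq:budget}.

Since $f(w)=\norm{w}^2-2\lambda\ip{w^\star}{w}+\lambda^2$, recursion \eqref{eq:rec} is a linear combination of the two recursions in \cite{jain2026}. When those two are summed separately, the last $\tau+1$ progress terms remain and have to be bounded by the matching norm terms. This is the job of the tail sums, the two potentials, and the auxiliary vector. In our sum the leftover terms are squared distances on the favorable side of the inequality, and they are simply discarded.

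Discarding them loses nothing against the original analysis. The derivation of \eqref{eq:budget} is valid for every $\lambda\ge R^2/\gamma$. If $K:=\E[K_A]\ge SR^2/\gamma^2$, the choice $\lambda=\gamma K/S$ gives $\gamma^2K^2\le S(R^2K+AV)$, and for smaller $K$ this is trivial. It is the inequality from which \cite{jain2026} deduces \eqref{eq:bound}.

The proof also tolerates any further server operation that does not increase $f$. For example, \eqref{eq:bound} still holds at horizon $A$ if each aggregate is projected onto a ball about the origin of radius at least $\lambda$, because that ball is convex and contains $\lambda w^\star$. Such clipping can decrease $\ip{w^\star}{w_t}$, so a separate progress recursion need not survive it.

\section{Conclusion}

The mistake bound of \cite{jain2026} follows from summing one recursion for the squared distance to a scaled separator. The mean staleness enters through the repeated use of the initial model, and the noise adds at most $V$ per round. Choosing the scale to balance these two contributions gives the theorem with its original constants.

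\end{document}
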